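\documentclass[a4paper,12pt]{article}

\title{\Large Null controllability of stochastic semilinear complex Ginzburg-Landau equations by a localized diffusion control alone}
\author{Claude}
\date{Autonomous unpublished manuscript}

\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage[margin=2.6cm]{geometry}
\usepackage{indentfirst}
\usepackage{titlesec}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\dd}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\dt}{\,\dd t}
\newcommand{\dx}{\,\dd x}
\newcommand{\dxt}{\,\dd x\dd t}
\newcommand{\dB}{\,\dd B(t)}
\newcommand{\cS}{\mathcal{S}}
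\newcommand{\cW}{\mathcal{W}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\step}[1]{\par\smallskip\noindent{\bf Step #1.}}

\titleformat*{\section}{\normalsize\bfseries\rmfamily}
\titleformat*{\subsection}{\normalsize\bfseries\rmfamily}

\begin{document}
\maketitle

\begin{abstract}
We consider the Dirichlet problem for
$\dd y=[(a+\ii b)\Delta y+f(y)]\dt+\chi_{G_0}H\dB$,
where $G_0$ is an arbitrary nonempty open subset of the domain and the drift contains no control.
If $f$ is linear, no nonzero state can be steered to zero.
For locally Lipschitz, gauge-invariant $f$, we prove that linearity is the only obstruction to local null controllability in any time.
If $f$ is moreover globally Lipschitz, global null controllability holds exactly when $f$ is not a bounded perturbation of a linear map.
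For the real semilinear heat equation we obtain the corresponding necessary and sufficient conditions with no symmetry assumption.
The control sustains fast oscillations in $G_0$, and the nonlinearity converts them into a drift.
\end{abstract}

\noindent{\it Key Words: null controllability, stochastic Ginzburg-Landau equation, diffusion control, superharmonic envelope}

\section{Introduction and Main Results}

The complex Ginzburg-Landau equation governs the amplitude of oscillations in an extended medium near an instability (see \cite{AK}). Since the phase of the oscillation can be shifted freely, its nonlinear term commutes with rotations of the complex plane. For the stochastic version of the equation, Zhang, Gao and Yuan \cite{ZGY} proved global null controllability with two controls: one in the drift, acting on a subdomain, and one in the diffusion, acting everywhere. We ask what remains if the drift control is removed and the diffusion control is confined to the subdomain.

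Let $T>0$, let $G\subset\RR^n$ $(n\geq1)$ be a bounded domain with $C^4$ boundary $\Gamma$, and let $G_0\subset G$ be open and nonempty. We write $Q=(0,T)\times G$, $Q_0=(0,T)\times G_0$ and $\Sigma=(0,T)\times\Gamma$. The norm of $L^p$ in the space variable is $\|\cdot\|_p$. Let $B$ be a one-dimensional standard Brownian motion on $(\Omega,\mathcal F,\mathbb P)$, with augmented natural filtration $\{\mathcal F_t\}$. Since $\mathcal F_0$ is trivial, data at time $0$ are deterministic. The subscript $\mathbb F$ indicates adapted processes, and
\[
\mathcal H_T=L^2_{\mathbb F}(\Omega;C([0,T];L^2(G)))\cap L^2_{\mathbb F}(0,T;H^1_0(G)).
\]

For $a>0$ and $b\in\RR$, the controlled system is
\begin{equation}\label{sys}
\left\{
\begin{aligned}
&\dd y-(a+\ii b)\Delta y\dt=f(y)\dt+\chi_{G_0}H\dB &\text{in }&Q,\\
&y=0&\text{on }&\Sigma,\\
&y(0)=y_0&\text{in }&G,
\end{aligned}\right.
\end{equation}
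with the single control $H\in L^2_{\mathbb F}(0,T;L^2(G_0))$. The state and the control take values in $\KK$, where either $\KK=\CC$, or $\KK=\RR$ and $b=0$. We use the following assumptions.
\begin{itemize}
\item[${\bf(H_1)}$] $f:\KK\to\KK$ is locally Lipschitz and $f(0)=0$.
\item[${\bf(H_2)}$] $f$ is globally Lipschitz.
\item[${\bf(H_3)}$] $\KK=\CC$ and $f$ is gauge invariant: $f(e^{\ii\theta}z)=e^{\ii\theta}f(z)$ for $\theta\in\RR$, $z\in\CC$.
\end{itemize}

\begin{remark}\label{remsol}
A solution is a process $y\in\mathcal H_T$ with $f(y)\in L^2_{\mathbb F}(0,T;L^2(G))$ that satisfies \eqref{sys} weakly. Under $(H_2)$ it exists and is unique \cite{LZ}. We call a process bounded if it lies in $L^\infty(\Omega\times Q)$. To \emph{truncate $f$ at level $R$} means to compose it with the projection onto $\{|z|\leq R\}$. By truncation, \eqref{sys} has at most one bounded solution under $(H_1)$. Whenever $(H_2)$ is not assumed, the solutions that we construct are bounded.
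\end{remark}

We say that $y_0$ \emph{can be steered to zero at time $T$} if \eqref{sys} has, for some $H$, a solution with $y(T)=0$, $\mathbb P$-a.s. The system is \emph{locally null controllable} at time $T$ if this holds for all $y_0$ in a neighborhood of $0$ in $L^\infty(G)$. It is \emph{globally null controllable} at time $T$ if this holds for all $y_0\in L^2(G)$.

For deterministic semilinear equations, null controllability by a localized force is classical. See \cite{FZ,FI} for the heat equation and \cite{Fu,RZ,XZ} for the Ginzburg-Landau equation. It is also known that a nonlinear term can supply directions that the control lacks. This is the principle of the Agrachev-Sarychev method for approximate controllability \cite{AS}, applied to the Ginzburg-Landau equation in \cite{Ne}. It also underlies the null controllability theorem of Coron, Guerrero and Rosier \cite{CGR} for a system with cubic coupling.

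For forward stochastic equations, the formulation with two controls goes back to Tang and Zhang \cite{TZ}. It was carried over to linear Ginzburg-Landau equations in \cite{FL} and to Lipschitz nonlinearities in \cite{HLP,ZXL,ZGY}; another approach is given in \cite{LW2}. In \cite[Remark 1.5]{ZGY} it is asked whether one control suffices, or whether $H$ can be localized. The work on a single control known to us keeps the drift control and removes $H$. Positive results under assumptions on the noise are in \cite{HP,Lu,LW1}, and a counterexample is in \cite{HL}. Localized noise has also been used for asymptotic stabilization \cite{Ba}.

There is a simple reason to keep the drift control. If $f(z)=\lambda z$, then $\EE y$ solves an equation in which $H$ does not appear, and no $y_0\neq0$ can be steered to zero. We show that for gauge-invariant $f$ this is the only case in which local null controllability fails.

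\begin{theorem}\label{thGL}
Assume $(H_1)$ and $(H_3)$. For every $T$ and $G_0$ the following hold.
\begin{itemize}
\item[\rm(i)] System \eqref{sys} is locally null controllable at time $T$ if and only if $f$ is not of the form $f(z)=\lambda z$, $\lambda\in\CC$.
\item[\rm(ii)] Under $(H_2)$, it is globally null controllable at time $T$ if and only if $f(z)-\lambda z$ is unbounded for every $\lambda\in\CC$.
\end{itemize}
\end{theorem}

\begin{theorem}\label{thR}
Let $\KK=\RR$, $b=0$, and assume $(H_1)$. For every $T$ and $G_0$ the following hold.
\begin{itemize}
\item[\rm(i)] System \eqref{sys} is locally null controllable at time $T$ if and only if $f(z)-\lambda z$ takes both positive and negative values for every $\lambda\in\RR$.
\item[\rm(ii)] Under $(H_2)$, it is globally null controllable at time $T$ if and only if $f(z)-\lambda z$ is unbounded both above and below for every $\lambda\in\RR$.
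\end{itemize}
\end{theorem}

The positive parts come from two results that require no symmetry. For $\alpha\in\KK$ with $|\alpha|=1$, put $f_\alpha=\mathrm{Re}(\overline\alpha f)$. A \emph{barrier} for $f$ is a superharmonic function $\Phi\not\equiv+\infty$ on $\KK$ such that $\Phi\geq f_\alpha$ for some such $\alpha$. On $\RR$, superharmonic means concave. Set $\nu=1/((n+2)(n+4))$.

\begin{theorem}\label{thloc}
Assume $(H_1)$, and assume that no barrier for $f$ vanishes at $0$. There is $C>0$ such that, if $0<T\leq1$ and $\|y_0\|_\infty\leq\eta\leq e^{-C/T^2}$, then \eqref{sys} has a control and a solution with
\[
y(T)=0,\qquad \|y\|_{L^\infty(Q)}\leq C,\qquad \int_{Q_0}|H|^2\dxt\leq2\eta^\nu,\qquad\mathbb P\text{-a.s.}
\]
The same holds on any interval $[t_0,t_0+T]$ for $\mathcal F_{t_0}$-measurable data with $\|y(t_0)\|_\infty\leq\eta$ a.s.
\end{theorem}

\begin{theorem}\label{thglob}
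Assume $(H_1)$, and assume that $f$ has no barrier. Let $y_0\in L^\infty(G)$ and $h\in L^\infty(Q_0)$, and suppose that the deterministic problem
\begin{equation}\label{det}
u_t-(a+\ii b)\Delta u=f(u)+\chi_{G_0}h\ \text{ in }Q,\qquad u=0\ \text{ on }\Sigma,\qquad u(0)=y_0
\end{equation}
has a bounded solution $u$.
\begin{itemize}
\item[\rm(i)] For every $\varepsilon>0$, system \eqref{sys} has a bounded control and a bounded solution such that, a.s., $|y-u|\leq\varepsilon$ in $Q\setminus Q_0$ and $\|y(T)-u(T)\|_\infty\leq\varepsilon$.
\item[\rm(ii)] If $u(T)=0$, then $y_0$ can be steered to zero in \eqref{sys} at every time $T'>T$, with a bounded solution.
\end{itemize}
If $f$ has no barrier and satisfies $(H_1)$ and $(H_2)$, then \eqref{sys} is globally null controllable at every time.
\end{theorem}

The proofs start from the random plane wave $Z=e^{\ii\Theta}$, where $\Theta=N(x_1+\sqrt{2a}B(t))-bN^2t$. It has modulus one and solves $\dd Z=(a+\ii b)\Delta Z\dt+\ii\sqrt{2a}NZ\dB$. This is the familiar cancellation of diffusion by transport noise (see \cite{Ro}). Adding a multiple of $Z$ to the state replaces $f$, as $N\to\infty$, by its mean over a circle. Superposing such waves at separated frequencies produces the means of $f$ along analytic martingales. These are governed by superharmonic envelopes, as in the work of Edgar \cite{Ed} (see also \cite{BS}). For gauge-invariant $f$, Liouville's theorem in the plane then shows that a barrier exists only if $f$ is linear up to a bounded term.

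Averaging gives approximate controllability only, at a cost that diverges with $N$. To reach zero exactly we concentrate the waves. A pulse of height of order one and width $r$ delivers an impulse of order $r^{n+2}$ and costs $O(r^n)$. With such pulses, a drift of size $\varepsilon$ is reproduced with an error of order $\varepsilon^{1+\nu}$, on every sample path, at a cost that is a positive power of $\varepsilon$. We iterate this on shrinking time intervals, in the spirit of \cite{LR,LTT}.

\begin{remark}
The cubic term $f(z)=\lambda z+\gamma|z|^2z$, with $\lambda\in\CC$ and $\gamma\in\CC\setminus\{0\}$, has no barrier (Lemma \ref{lemgauge}). So Theorems \ref{thloc} and \ref{thglob}{\rm(i)--(ii)} apply to it in every dimension. For $f(z)=z(1+|z|^2)^{-p}$ with $p>0$, the system is always locally null controllable, and it is globally null controllable exactly when $p<1/2$. Theorem \ref{thGL}{\rm(i)} also covers nonlinear $f$ that vanish near $0$. In the real case, $z-z^3$ and $\sin z$ give local null controllability, while $z^2$ and $|z|$ do not.
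\end{remark}

\begin{remark}
An adapted Lipschitz noise term $g(\omega,t,x,y)\dB$, with $g(\cdot,0)$ square integrable and $g=0$ for $x\notin G_0$, can be absorbed into $H$ as in \cite[Remark 1.2]{ZGY}. For $G_0=G$ this covers the noise terms of \cite{ZGY}. Theorem \ref{thGL} also holds with a phase noise $\ii\sigma y\dB$ acting on all of $G$ (Corollary \ref{corphase}).
\end{remark}

\begin{remark}
Unlike \cite{ZGY}, we take the principal part to be $(a+\ii b)\Delta$ and $f$ to be independent of $(\omega,t,x)$. For complex $f$ without gauge invariance, we prove only that the barrier conditions are sufficient. We do not claim global null controllability for superlinear $f$.
\end{remark}

Section 2 constructs the waves and identifies the drifts that they produce. Section 3 proves Theorem \ref{thloc}. Section 4 proves Theorem \ref{thglob} and deduces Theorems \ref{thGL} and \ref{thR}.

\section{Oscillations sustained by a diffusion control}

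From now on $c=a+\ii b$, and $(H_1)$ is in force. Constants $C$ are deterministic and may change from line to line.

\subsection{Some estimates for a deterministic Ginzburg-Landau equation}

Let $S(t)=e^{tc\Delta}$, either on $G$ with the Dirichlet condition or on $\RR^n$, and put
\[
\cS F(t)=\int_0^tS(t-s)F(s)\,\dd s.
\]
In each sector $|\arg z|\leq\theta_0<\pi/2$, the kernel of $e^{z\Delta}$ is bounded by $C|z|^{-n/2}e^{-|x-x'|^2/(C|z|)}$ (see \cite[Section 3.4]{Da}). We need four standard facts.

First, Cauchy's formula in $z$ gives, for test functions $\psi$ and $1\leq p\leq\infty$,
\begin{equation}\label{E1}
\|S(t)\Delta^2\psi\|_p\leq C\min\{\|\Delta^2\psi\|_p,\ t^{-2}\|\psi\|_p\},\qquad t>0.
\end{equation}

Second, let $w_t=c\Delta w+Vw+F$ with the Dirichlet condition and $|V|\leq\kappa$. Iterating Duhamel's formula shows that the propagator has a Gaussian bound. Hence, with $C$ depending on $\kappa$,
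\begin{equation}\label{E2}
\|w(t)\|_\infty\leq C\big(t^{-n/(2p)}\|w(0)\|_p+\|F\|_{L^{n+2}((0,t)\times G)}\big),\qquad 0<t\leq1 .
\end{equation}

Third,
\begin{equation}\label{E3}
\sup_j\|F_j\|_{L^\infty(Q)}<\infty\ \text{ and }\ F_j\rightharpoonup0\text{ in }L^2(Q)\quad\Longrightarrow\quad\|\cS F_j\|_{L^\infty(Q)}\to0 .
\end{equation}
Indeed, $\cS:L^2(Q)\to C([0,T];L^2(G))$ is compact, and splitting the integral at $t-\delta$ gives
$\|\cS F\|_{L^\infty(Q)}\leq C\delta^{-n/4}\|\cS F\|_{C([0,T];L^2)}+C\delta\|F\|_{L^\infty(Q)}$.

Fourth, suppose that $|q|\leq M$ and $|q_t+c\Delta q|\leq\kappa M$ in $(t_0,t_0+4\rho^2)\times\{|x-x_0|<2\rho\}$, where $\rho\leq1$. The interior estimate for constant coefficients gives
\begin{equation}\label{E4}
|q(t,x)-q(t',x')|\leq CM\rho^{-1}\big(|x-x'|+|t-t'|^{1/2}\big)
\end{equation}
in $(t_0,t_0+\rho^2)\times\{|x-x_0|<\rho\}$.

Fix a ball $G_1\subset\subset G_0$. We use Fu's Carleman estimate \cite[Theorem 4.1]{Fu} on the time interval $(0,2)$, with its second parameter fixed. Put $\gamma(t)=1/(t(2-t))$. There are a positive $\phi\in C(\overline G)$ and constants $C$ and $s_*\geq4$ such that
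\begin{equation}\label{Fu}
\begin{split}
\int_0^2\!\!\int_G(s\gamma)^3e^{-2s\gamma\phi}|q|^2\dxt\leq{}& C\int_0^2\!\!\int_Ge^{-2s\gamma\phi}|q_t+c\Delta q|^2\dxt\\
&+C\int_0^2\!\!\int_{G_1}(s\gamma)^3e^{-2s\gamma\phi}|q|^2\dxt
\end{split}
\end{equation}
for all $s\geq s_*$ and $q\in H^1(0,2;L^2(G))\cap L^2(0,2;H^2(G)\cap H^1_0(G))$. The next lemma is of a well-known type. We prove it because we need a bound for the cost in small time.

\begin{lemma}\label{lemdet}
Assume $(H_2)$, with Lipschitz constant $\kappa$. For $0<\tau\leq1$ and $u_0\in L^2(G)$ there is a $\KK$-valued $h$, vanishing outside $(0,\tau)\times G_1$, with $\|h\|_{L^2}\leq e^{C/\tau^2}\|u_0\|_2$, such that the Dirichlet solution of $u_t=c\Delta u+f(u)+h$, $u(0)=u_0$, satisfies $u(\tau)=0$. The constant $C$ is independent of $\tau$ and $u_0$.
\end{lemma}

\begin{proof}[\bf Proof]
For $|t-1|\leq s^{-1/2}$ we have $s\leq s\gamma\leq s+2$. By translation in time, \eqref{Fu} therefore holds with $\gamma$ replaced by $1$, for every $q$ supported in a time interval of length at most $s^{-1/2}$.

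For $\Lambda\geq s_*$ put $s(t)=\Lambda\tau^2t^{-2}(\tau-t)^{-2}$. Then $s\geq16\Lambda$ and $|s'|\leq2\Lambda^{-1/2}s^{3/2}$. Choose a real $\chi\in C_c^\infty(-1,1)$ with $\sum_{j\in\mathbb Z}\chi(\cdot-j)^2=1$, and set
\[
\chi_j(t)=\chi\Big(\Lambda^{-1/2}\int_{\tau/2}^ts(t')^{3/2}\,\dd t'-j\Big).
\]
The support of $\chi_j$ lies in an interval $I_j\subset\subset(0,\tau)$ with $\int_{I_j}s^{3/2}\dt=2\Lambda^{1/2}$. If $s_j=\inf_{I_j}s$, then $s_j\leq s\leq s_j+4$ on $I_j$ and $|I_j|\leq s_j^{-1/2}$. Also $\sum_j|\chi_j'|^2\leq C\Lambda^{-1}s^3$.

Let $q_t+c\Delta q+Vq=0$ with the Dirichlet condition and $|V|\leq\kappa$. Apply the estimate of the first paragraph to $\chi_jq$ with parameter $s_j$, and sum over $j$. This gives
\[
\int_0^\tau\!\!\int_Gs^3e^{-2s\phi}|q|^2\leq C\int_0^\tau\!\!\int_G(\kappa^2+\Lambda^{-1}s^3)e^{-2s\phi}|q|^2+C\int_0^\tau\!\!\int_{G_1}s^3e^{-2s\phi}|q|^2 .
\]
For a large $\Lambda$ independent of $\tau$, the first term on the right is absorbed. On $[\tau/4,3\tau/4]$ we have $s\leq C/\tau^2$ and $\|q(0)\|_2\leq e^\kappa\|q(t)\|_2$. Hence
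\[
\|q(0)\|_2\leq e^{C/\tau^2}\|q\|_{L^2((0,\tau)\times G_1)} .
\]
By duality, the lemma holds with $Vu$ in place of $f(u)$, uniformly for $\KK$-valued $V$ with $|V|\leq\kappa$.

We finish with the usual fixed point argument (cf. \cite{FZ}). The function $V_\delta(z)=f(z)\overline z/(|z|^2+\delta^2)$ is continuous, $|V_\delta|\leq\kappa$, and $|V_\delta(z)z-f(z)|\leq\kappa\delta$. To $v\in L^2((0,\tau)\times G)$ associate the set of trajectories from $u_0$ to $0$ for the potential $V_\delta(v)$ whose controls obey the stated bound. These sets are nonempty and convex, they lie in a fixed compact subset of $L^2$, and the graph is closed. Kakutani's theorem gives a fixed point. As $\delta\to0$, a subsequence of the controls converges weakly and the trajectories converge strongly, which proves the lemma.
\end{proof}

\subsection{Random waves and the drift that they produce}

A \emph{profile} is a trigonometric polynomial $W(\theta)=\sum_{k\neq0}w_ke^{\ii k\cdot\theta}$ on some torus $\mathbb T^d=(\RR/2\pi\mathbb Z)^d$, subject to the following condition.
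\begin{itemize}
\item If $\KK=\CC$, the last nonzero entry of every $k\in\mathbb Z^d$ with $w_k\neq0$ equals $1$.
\item If $\KK=\RR$, $W$ is real-valued.
\end{itemize}
The zero function is a profile. A profile on $\mathbb T^d$ is also one on $\mathbb T^{d+1}$, so finitely many profiles can be placed on a common torus. The mean over $\theta$ is denoted by $\av{\cdot}$.

In the next lemma, $\cO$ is either $Q_0$, with $S$ the Dirichlet semigroup on $G$, or $(0,\infty)\times\RR^n$, with $S$ the semigroup on $\RR^n$.

\begin{lemma}\label{lemwave}
Let $\cW(t,x,\theta)=\sum_j\chi_j(t,x)W_j(\theta)$ be a finite sum, where the $W_j$ are profiles and $\chi_j\in C_c^\infty(\cO;\RR)$. For all large $N$ there are continuous adapted $\KK$-valued fields $Z_N,H_N,\Psi_N$, supported in $\bigcup_j\mathrm{supp}\,\chi_j$, such that
\begin{equation}\label{wave}
\dd Z_N=(c\Delta Z_N+\Delta^2\Psi_N)\dt+H_N\dB .
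\end{equation}
These fields and all their $x$-derivatives are bounded by deterministic constants, which may depend on $N$. Moreover, the following hold uniformly in $\omega$.
\begin{itemize}
\item[\rm(a)] With norms taken in $(t,x)$ and $C$ independent of $N$,
\[
\|Z_N\|_{L^\infty}\leq\sup|\cW|+C/N,\qquad\|\cS\Delta^2\Psi_N\|_{L^1}+\|\cS\Delta^2\Psi_N\|_{L^\infty}\leq C/N .
\]
\item[\rm(b)] For all deterministic $u\in L^\infty(\cO)$ and $\psi\in L^1_{\rm loc}(\cO)$,
\[
\int_{\cO}\big[f(u+Z_N)-\av{f(u+\cW)}\big]\psi\dxt\to0\qquad\text{as }N\to\infty .
\]
\end{itemize}
\end{lemma}

\begin{proof}[\bf Proof]
Write $\cW=\sum_kA_k(t,x)e^{\ii k\cdot\theta}$. Define $\Theta=(\Theta_1,\dots,\Theta_d)$, $\xi_k$ and $\mu_k$ by
\[
\Theta_j=N^j\big(x_1+\sqrt{2a}B(t)\big)-bN^{2j}t,\qquad\xi_k=\sum_{j=1}^dk_jN^j,\qquad\mu_k=\sum_{j=1}^dk_jN^{2j}.
\]
For each $k\neq0$ we have $|\xi_k|\geq N/2$ when $N$ is large. By It\^o's formula,
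\[
\dd(A_ke^{\ii k\cdot\Theta})=\big[c\Delta(A_ke^{\ii k\cdot\Theta})+\widetilde A_ke^{\ii k\cdot\Theta}\big]\dt+\ii\sqrt{2a}\,\xi_kA_ke^{\ii k\cdot\Theta}\dB,
\]
where
\[
\widetilde A_k=\partial_tA_k+\ii b(\xi_k^2-\mu_k)A_k-2\ii c\,\xi_k\partial_{x_1}A_k-c\Delta A_k .
\]
If $b\neq0$, the last nonzero entry of $k$ is some $k_J=1$. Then both $\xi_k^2$ and $\mu_k$ equal $N^{2J}(1+O(1/N))$. In all cases, therefore,
\begin{equation}\label{Ak}
\sup_t\|\widetilde A_k(t)\|_{C^4}\leq C\xi_k^2/N .
\end{equation}
Equation \eqref{wave} holds for
\begin{gather*}
Z_N=\sum_k\xi_k^{-4}\Delta^2(A_ke^{\ii k\cdot\Theta}),\qquad
H_N=\ii\sqrt{2a}\sum_k\xi_k^{-3}\Delta^2(A_ke^{\ii k\cdot\Theta}),\\
\Psi_N=\sum_k\xi_k^{-4}\widetilde A_ke^{\ii k\cdot\Theta}.
\end{gather*}
When $\KK=\RR$, the terms with indices $k$ and $-k$ are conjugate, so these fields are real. Leibniz's rule gives
\begin{equation}\label{ZW}
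|Z_N-\cW(t,x,\Theta)|\leq C/N .
\end{equation}
By \eqref{E1} and \eqref{Ak}, for $p=1$ and $p=\infty$,
\[
\sup_s\|S(r)\Delta^2\Psi_N(s)\|_p\leq\frac CN\sum_k\xi_k^{-2}\min\{\xi_k^4,r^{-2}\}.
\]
The integral of the right side over $r>0$ is at most $C/N$. Since $\Psi_N$ vanishes outside a fixed bounded time interval, (a) follows.

In (b), the integrand vanishes outside a fixed compact set, so we may take $\psi\in L^1(\cO)$. By \eqref{ZW} we may replace $f(u+Z_N)$ by $F(t,x,\Theta)$, where $F=f(u+\cW)$. The function $F$ is bounded and uniformly Lipschitz in $\theta$, so its Fej\'er sums in $\theta$ converge uniformly. It remains to treat one Fourier mode $F_k(t,x)e^{\ii k\cdot\theta}$ with $k\neq0$. We have
\[
\Big|\int_{\cO}F_k\psi\,e^{\ii k\cdot\Theta}\dxt\Big|\leq\int\Big|\int F_k\psi\,e^{\ii\xi_kx_1}\dx\Big|\dt .
\]
The right side is deterministic. It tends to zero by the Riemann-Lebesgue lemma and dominated convergence.
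\end{proof}

In view of (b), the drifts available at the state $z$ are described by the convex hull
\[
\cK(z)=\mathrm{co}\,\big\{\av{f(z+W)}:\ W\text{ is a profile}\big\}\subset\KK .
\]

\begin{lemma}\label{lembar}
If no barrier for $f$ vanishes at $0$, then $0$ is an interior point of $\cK(0)$. If $f$ has no barrier, then $\cK(z)=\KK$ for every $z$.
\end{lemma}

\begin{proof}[\bf Proof]
The support function of $\cK(z)$ in the unit direction $\alpha$ is
\[
\Phi_\alpha(z)=\sup_W\av{f_\alpha(z+W)}\geq f_\alpha(z).
\]
It is lower semicontinuous in $z$. We show by the envelope argument of \cite{Ed} that it is a barrier unless it is identically $+\infty$.

Let $e(\theta_0)=e^{\ii\theta_0}$ if $\KK=\CC$, and $e(\theta_0)=\mathrm{sgn}\cos\theta_0$ if $\KK=\RR$. Take $\rho>0$, profiles $W_1,\dots,W_J$, and a Borel partition $E_1,\dots,E_J$ of $\mathbb T$. The function
\[
(\theta_0,\theta)\mapsto\rho\,e(\theta_0)+\sum_j\chi_{E_j}(\theta_0)W_j(\theta)
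\]
is a bounded a.e. limit of its Fej\'er sums in $\theta_0$. These sums are profiles, with $\theta_0$ as the first variable. Choosing the best partition, we get
\[
\Phi_\alpha(z)\geq\frac1{2\pi}\int_0^{2\pi}\max_{j\leq J}\av{f_\alpha(z+\rho\,e(\theta_0)+W_j)}\,\dd\theta_0 .
\]
Let $(W_j)$ enumerate the profiles with coefficients in $\mathbb Q+\ii\mathbb Q$, and let $J\to\infty$. By monotone convergence,
\[
\Phi_\alpha(z)\geq\frac1{2\pi}\int_0^{2\pi}\Phi_\alpha(z+\rho\,e(\theta_0))\,\dd\theta_0 .
\]
Thus $\Phi_\alpha$ is superharmonic or identically $+\infty$.

If $0$ is not interior to $\cK(0)$, then $\Phi_\alpha(0)\leq0$ for some $\alpha$. Since $f_\alpha(0)=0$, this $\Phi_\alpha$ is a barrier that vanishes at $0$. If $\cK(z)\neq\KK$, then $\Phi_\alpha(z)<\infty$ for some $\alpha$, and $\Phi_\alpha$ is a barrier.
\end{proof}

\section{Local controllability by a localized diffusion control}

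Throughout this section, no barrier for $f$ vanishes at $0$, and $p=(n+3)/(n+4)$.

\subsection{Concentrated pulses}

The next lemma delivers a prescribed impulse $m$ with relative error at most $1/2$.

\begin{lemma}\label{lempulse}
There are $R_0,C>0$ and $c_0\in(0,1)$ with the following property. Let $t_0\geq0$, $x_0\in\RR^n$ and $0<\rho\leq1$. Let $m$ be a $\KK$-valued $\mathcal F_{t_0}$-measurable random variable with $|m|\leq(c_0\rho)^{n+2}$. Then there are adapted fields $Z,D,H$, supported in
\[
\Pi=(t_0,t_0+\rho^2)\times\big(x_0+(-\rho/2,\rho/2)^n\big),
\]
such that $\dd Z=(c\Delta Z+D)\dt+H\dB$ and, a.s.,
\begin{gather}
\Big|\int_\Pi f(Z)\dxt-m\Big|\leq\frac{|m|}2,\qquad|Z|\leq R_0,\qquad\int_\Pi|Z|^p\dxt\leq C|m|,\label{P1}\\
\int_\Pi|H|^2\dxt\leq C|m|^{\frac n{n+2}},\qquad|D|\leq C\rho^{-n-6}|m|^{\frac{n+4}{n+2}}.\label{P2}
\end{gather}
\end{lemma}

\begin{proof}[\bf Proof]
We construct pulses at unit scale and then shrink them.

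\step{1} Let $\cO=(0,\infty)\times\RR^n$, and let $\alpha\in\KK$ with $|\alpha|=1$. By Lemma \ref{lembar}, $\alpha=\sum_j\beta_j\av{f(W_j)}$ for finitely many profiles $W_j$ and numbers $\beta_j>0$. Choose disjoint open boxes in $\cO$ with volumes $\beta_j$. Let $\chi_j$ be smooth, with values in $[0,1]$, compactly supported in the $j$th box, and equal to $1$ on all but a small part of it. Since $f(0)=0$, we can arrange that $\cW=\sum_j\chi_jW_j$ satisfies
\[
\Big|\int_{\cO}\av{f(\cW)}\dxt-\alpha\Big|\leq\frac1{20}.
\]
With the fields of Lemma \ref{lemwave}, put $P=Z_N-\cS\Delta^2\Psi_N$. Then $P$ vanishes for $t$ near $0$, and
\[
\dd P=c\Delta P\dt+H_N\dB .
\]
By (a), $\|f(P)-f(Z_N)\|_{L^1(\cO)}\leq C/N$. Using (b) with $u=0$ and $\psi=1$, we fix $N$ so large that
\begin{equation}\label{unit}
\Big|\int_{\cO}f(P)\dxt-\alpha\Big|\leq\frac1{10}\qquad\text{for every }\omega .
\end{equation}
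The fields $Z_N$ and $\Psi_N$ have compact support and bounded $x$-derivatives. The $x$-derivatives of order $l$ of the kernel of $S(t)$ are bounded by $C(|x|+\sqrt t)^{-n-l}$. Away from the support we move $\Delta^2$ onto the kernel, and obtain
\begin{equation}\label{decay}
|\nabla^lP(t,x)|\leq C(1+|x|+\sqrt t)^{-n-4-l},\qquad l=0,1 .
\end{equation}
We do this for each $\alpha$ in a finite $\frac1{10}$-net of the unit sphere of $\KK$. Let $R_0$ be a common bound for the resulting fields $P$.

\step{2} On $\{m=0\}$ let all fields be zero. Otherwise, let $\alpha$ be the first point of the net within $\frac1{10}$ of $m/|m|$. Let $r^{n+2}$ be the largest integer power of $9/10$ that does not exceed $|m|$, so that $r\leq c_0\rho$. The pair $(\alpha,r)$ is $\mathcal F_{t_0}$-measurable and takes countably many values. We may therefore work on an event where it is constant.

Build $P$ and $H_N$ from the Brownian motion $s\mapsto r^{-1}(B(t_0+r^2s)-B(t_0))$. For $t\geq t_0$ set
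\[
P^r(t,x)=P\Big(\frac{t-t_0}{r^2},\frac{x-x_0}r\Big),\qquad H(t,x)=\frac1rH_N\Big(\frac{t-t_0}{r^2},\frac{x-x_0}r\Big),
\]
and extend both by zero to $t<t_0$. Then $\dd P^r=c\Delta P^r\dt+H\dB$ and $\int|H|^2\dxt\leq Cr^n$.

Fix $\zeta_0\in C_c^\infty((-1,1)\times(-\frac12,\frac12)^n;[0,1])$ equal to $1$ near the origin. Put $\zeta(t,x)=\zeta_0((t-t_0)/\rho^2,(x-x_0)/\rho)$ and $Z=\zeta P^r$. If $c_0$ is small, then $\zeta=1$ on the support of $H$. So $Z$ solves the required equation with
\[
D=(\zeta_t-c\Delta\zeta)P^r-2c\nabla\zeta\cdot\nabla P^r .
\]
By \eqref{decay}, $|D|\leq C\rho^{-2}(r/\rho)^{n+4}$. This proves \eqref{P2}.

Since $(1+|x|+\sqrt t)^{-n-3}$ is integrable on $\cO$, \eqref{decay} gives $\int|Z|^p\dxt\leq Cr^{n+2}$. It also gives
\[
\int|f(Z)-f(P^r)|\dxt\leq Cr^{n+2}(r/\rho)^2\leq|m|/10
\]
for small $c_0$. By \eqref{unit}, $\int f(P^r)\dxt$ is within $|m|/10$ of $r^{n+2}\alpha$. Finally, $|r^{n+2}\alpha-m|\leq|m|/5$. This proves \eqref{P1}.
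\end{proof}

\subsection{The proof of Theorem \ref{thloc}}

We truncate $f$ at level $R_0+1$ and denote the Lipschitz constant of the truncated function by $\kappa$. This does not affect the conclusion of Lemma \ref{lempulse}. All solutions $y$ below satisfy $|y|\leq R_0+1$, so they solve the original equation.

\begin{proposition}\label{propstep}
There is $C_*>0$ with the following property. Let $t_0\geq0$, $0<\tau\leq1$ and $0<\eta\leq e^{-C_*/\tau^2}$. Let $y(t_0)$ be $\mathcal F_{t_0}$-measurable with $\|y(t_0)\|_\infty\leq\eta$ a.s. Then there is a control on $(t_0,t_0+\tau)\times G_0$ such that, a.s.,
\[
|y|\leq R_0+1,\qquad\|y(t_0+\tau)\|_\infty\leq\eta^{1+\nu/2},\qquad\int_{t_0}^{t_0+\tau}\!\!\int_{G_0}|H|^2\dxt\leq\eta^\nu .
\]
\end{proposition}

\begin{proof}[\bf Proof]
We measure time from $t_0$ and write $y_0$ for the random datum. The proof has four steps.

\step{1} \emph{A drift to be imitated.} Since $L^2(G)$ is separable, there is a countably valued $\mathcal F_{t_0}$-measurable $u_0$ with $\|u_0\|_\infty\leq\eta$ and $\|y_0-u_0\|_2\leq\eta^2$. Apply Lemma \ref{lemdet} on $(0,\tau/2)$ to each value of $u_0$, and extend by zero. We obtain $\mathcal F_{t_0}$-measurable $u$ and $h$ with
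\[
u_t=c\Delta u+f(u)+h,\qquad u(0)=u_0,\qquad u(\tau)=0,\qquad\|h\|_{L^1}\leq\varepsilon:=e^{C_1/\tau^2}\eta,
\]
where $h$ vanishes outside $(0,\tau/2)\times G_1$. Take $C_*>C_1$ and put $\ell=1/\lfloor\varepsilon^{-\nu}\rfloor$. Then
\begin{equation}\label{ell}
\eta\leq\varepsilon\leq\ell^{(n+2)(n+4)},\qquad\ell\leq2\varepsilon^\nu .
\end{equation}
By increasing $C_*$ we can make $\ell/\sqrt\tau$ as small as we wish.

\step{2} \emph{The control.} Tile space-time by cells $\cQ$ of duration $\ell^2$ and side $\ell$, starting at time $0$. Keep the cells that meet $(0,\tau/2)\times G_1$. There are at most $C\ell^{-n-2}$ of them, and they lie in $[0,3\tau/4]\times G_2$ for a fixed $G_2\subset\subset G_0$. Put $\rho=\ell^2$, and divide the time interval of each cell into $\ell^{-2}$ slots of length $\rho^2$.

In the cell $\cQ$, start with $m_0=\int_{\cQ}h\dxt$. In slot $j=0,1,\dots,\ell^{-2}-1$, apply Lemma \ref{lempulse} at the spatial center of $\cQ$ with $m=m_j$. Call the pulse $Z^j$, and put
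\[
m_{j+1}=m_j-\int f(Z^j)\dxt .
\]
This number is known when the next slot begins, and $|m_j|\leq2^{-j}|m_0|$. The lemma applies because $|m_j|^{1/(n+2)}\leq\ell^{n+4}\leq c_0\rho$.

Let $Z,D,H$ be the sums over all slots of all cells. The summands have disjoint supports. We have $\dd Z=(c\Delta Z+D)\dt+H\dB$, $Z(0)=Z(\tau)=0$ and $|Z|\leq R_0$. Since $2^{-\ell^{-2}}\leq\ell$,
\begin{equation}\label{cell}
\Big|\int_{\cQ}(f(Z)-h)\dxt\Big|\leq\ell\int_{\cQ}|h|\dxt\qquad\text{for every cell }\cQ .
\end{equation}
The sum of all $|m_j|$ over all cells is at most $2\varepsilon$. Hence \eqref{P1}, \eqref{P2} and \eqref{ell} give
\begin{gather}
\int\big(|Z|^p+|Z|+|Z|^{n+2}\big)\dxt\leq C\varepsilon,\label{S1}\\
\|D\|_{L^1}\leq C\rho^{-4}\ell^{2(n+4)}\varepsilon\leq C\ell\varepsilon,\qquad\|D\|_{L^\infty}\leq C\rho^{-n-6}\ell^{(n+4)^2}\leq C\ell^{n+4},\label{S2}\\
\int|H|^2\dxt\leq C\ell^{-n-2}\ell^{n(n+4)}\leq C\ell^2 .\label{S3}
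\end{gather}

\step{3} \emph{Interaction of the pulses with the rest of the state.} Let $y$ be the solution with the control $H$, and put $v=y-Z$. The stochastic integrals cancel, so on almost every path
\[
v_t=c\Delta v+f(v+Z)-D,\qquad v(0)=y_0 .
\]
From now on we argue pathwise. Write $f(v+Z)=Vv+f(Z)$ with $|V|\leq\kappa$. By \eqref{E2}, \eqref{ell}, \eqref{S1} and \eqref{S2},
\[
\|v\|_{L^\infty}\leq C\big(\eta+\|Z\|_{L^{n+2}}+\|D\|_{L^\infty}\big)\leq C\ell^{n+4}.
\]
In particular $|y|\leq R_0+1$ if $C_*$ is large. The remainder $\mathcal R=f(v+Z)-f(v)-f(Z)$ satisfies
\[
|\mathcal R|\leq2\kappa\min\{|v|,|Z|\}\leq2\kappa|v|^{1/(n+4)}|Z|^p\leq C\ell|Z|^p .
\]
Therefore
\begin{equation}\label{S4}
\|\mathcal R\|_{L^1}\leq C\ell\varepsilon .
\end{equation}

\step{4} \emph{The terminal state.} The difference $w=v-u$ satisfies $w(\tau)=y(\tau)$ and
\[
w_t=c\Delta w+\widetilde Vw+(f(Z)-h)+\mathcal R-D,\qquad|\widetilde V|\leq\kappa .
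\]
Let $\psi\in C_c^\infty(G)$ with $\|\psi\|_1\leq1$. Let $q$ be the Dirichlet solution of $q_t+c\Delta q+\widetilde Vq=0$ with $q(\tau)=\psi$. Then
\begin{equation}\label{dual}
\int_Gy(\tau)\psi\dx=\int_G(y_0-u_0)q(0)\dx+\sum_{\cQ}\int_{\cQ}\big[(f(Z)-h)+\mathcal R-D\big]q\dxt .
\end{equation}
By \eqref{E2} in reversed time, $|q|\leq C\tau^{-n/2}$ for $t\leq7\tau/8$. Apply \eqref{E4} with a small multiple of $\sqrt\tau$ as the radius. It shows that the oscillation of $q$ on each cell is at most $C\tau^{-(n+1)/2}\ell$. Comparing $q$ with one of its values in the cell and using \eqref{cell}, we get
\[
\Big|\int_{\cQ}(f(Z)-h)q\dxt\Big|\leq C\tau^{-(n+1)/2}\ell\int_{\cQ}(|Z|+|h|)\dxt .
\]
Insert this, \eqref{S1}, \eqref{S2} and \eqref{S4} into \eqref{dual}, and take the supremum over $\psi$. By \eqref{ell},
\[
\|y(\tau)\|_\infty\leq C\tau^{-(n+1)/2}(\eta^2+\ell\varepsilon)\leq e^{C/\tau^2}\eta^{1+\nu}.
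\]
Likewise, \eqref{S3} gives $\int|H|^2\dxt\leq e^{C/\tau^2}\eta^{2\nu}$. Both bounds imply the stated ones when $C_*$ is large.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thloc}]
We may assume $\eta>0$. For $k\geq0$ put
\[
\tau_k=\frac T{2(k+1)^2},\qquad t_{k+1}=t_k+\tau_k,\qquad\eta_k=\eta^{(1+\nu/2)^k}.
\]
Then $t_\infty=\lim t_k<t_0+T$. Choose $C$ so that $C(1+\nu/2)^k\geq4C_*(k+1)^4$ for all $k$. If $\eta\leq e^{-C/T^2}$, then $\eta_k\leq e^{-C_*/\tau_k^2}$ for all $k$. We can therefore apply Proposition \ref{propstep} successively on the intervals $[t_k,t_{k+1}]$, and we obtain $\|y(t_k)\|_\infty\leq\eta_k$ a.s.

Concatenate the controls and put $H=0$ after $t_\infty$. If $C$ is large enough, then a.s.
\[
\int|H|^2\dxt\leq\sum_k\eta_k^\nu\leq\eta^\nu\sum_k\eta^{k\nu^2/2}\leq2\eta^\nu .
\]
Thus $H$ is admissible, and the solution of the truncated equation has continuous paths in $L^2(G)$. It follows that $y(t_\infty)=0$. Since $f(0)=0$, the solution stays at zero afterwards. It satisfies $|y|\leq R_0+1$ throughout.
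\end{proof}

\section{Global controllability and the necessary conditions}

\subsection{The proof of Theorem \ref{thglob}}

\begin{proof}[\bf Proof of Theorem \ref{thglob}]
We extend $h$ by zero outside $Q_0$ and proceed in four steps.

\step{1} \emph{Finitely many profiles suffice.} Let $R_1=\|u\|_{L^\infty(Q)}$ and $R_2=\|f(u)+h\|_{L^\infty(Q)}$. By Lemma \ref{lembar}, for each $z_0$ there are finitely many profiles $W$ such that the convex hull of the points $\av{f(z_0+W)}$ contains the closed ball of radius $R_2+1$ about $0$. For $z$ near $z_0$, the corresponding hull contains the ball of radius $R_2$. By compactness, one finite family $W_1,\dots,W_J$ has this property for all $|z|\leq R_1$. A measurable selection gives functions $\beta_j\geq0$ with $\sum_j\beta_j=1$ and
\[
f(u)+h=\sum_{j=1}^J\beta_j\av{f(u+W_j)}\qquad\text{a.e. in }Q_0 .
\]
Truncate $f$ at level $R=R_1+\max_j\sup|W_j|+2$. This level does not depend on $\varepsilon$.

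\step{2} \emph{Chattering.} Cover $Q_0$, up to a set of small measure, by small disjoint cubes contained in it. Cut each cube into $J$ slabs whose relative volumes are the averages of the $\beta_j$ over the cube. Approximate the characteristic functions of the slabs from inside by smooth functions. Refining this construction gives $\chi_j^l\in C_c^\infty(Q_0;[0,1])$, $l\geq1$, with the following properties. For each $l$ their supports are disjoint. As $l\to\infty$, $\chi_j^l\rightharpoonup\beta_j$ in $L^2(Q_0)$, and the part of $Q_0$ where no $\chi_j^l$ equals $1$ has measure tending to $0$.

Put $\cW^l=\sum_j\chi_j^lW_j$ and
\[
F^l=\av{f(u+\cW^l)}-f(u)-h .
\]
These deterministic functions are uniformly bounded and tend weakly to $0$ in $L^2(Q)$. Given $\delta>0$, we use \eqref{E3} to fix $l$ with $\|\cS F^l\|_{L^\infty(Q)}\leq\delta$.

\step{3} \emph{Proof of} (i). Apply Lemma \ref{lemwave} to $\cW^l$. Let $y$ solve the truncated system with the bounded control $H_N$. On almost every path, $w=y-u-Z_N$ satisfies $w(0)=0$ and
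\[
w_t=c\Delta w+\big[f(u+Z_N+w)-f(u+Z_N)\big]+F^l+F_N-\Delta^2\Psi_N,
\]
where $F_N=f(u+Z_N)-\av{f(u+\cW^l)}$. The terms after $c\Delta w$ are bounded, so $w$ is bounded. Gronwall's inequality gives
\[
\|w\|_{L^\infty(Q)}\leq C\big(\delta+\|\cS F_N\|_{L^\infty(Q)}+\|\cS\Delta^2\Psi_N\|_{L^\infty(Q)}\big),
\]
with $C$ independent of $\delta$, $l$ and $N$. The last term tends to $0$ uniformly in $\omega$, by (a). So does the middle term. Indeed, for any sequences $N_i\to\infty$ and $\omega_i$, the functions $F_{N_i}(\omega_i)$ are uniformly bounded and tend weakly to $0$ by (b), so \eqref{E3} applies.

Choose $\delta$ small and then $N$ large. We get $|w|\leq\min\{\varepsilon,1\}$ and $|y|\leq R$ a.s., so $y$ solves the original system. Since $Z_N$ is compactly supported in $Q_0$, (i) follows.

\step{4} \emph{Exact controllability.} For (ii) we may assume $T'-T\leq1$. Apply (i) with $\varepsilon=e^{-C/(T'-T)^2}$, where $C$ is the constant of Theorem \ref{thloc}. Then apply that theorem on $[T,T']$.

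Finally, assume $(H_2)$ and let $y_0\in L^2(G)$. We may assume $T\leq1$. Take $H=0$ on $(0,T/4)$. By \eqref{E2}, the deterministic state $y(T/4)$ is bounded. Lemma \ref{lemdet} gives an $L^2$ drift control that takes this state to $0$ at time $T/2$. Replace it by a bounded control close to it in $L^2$, and extend that control by zero. By \eqref{E2}, the resulting deterministic trajectory is bounded on $[T/4,3T/4]$. It is as small as we wish in $L^2(G)$ at time $T/2$, and hence in $L^\infty(G)$ at time $3T/4$. Apply (i) on $[T/4,3T/4]$ and Theorem \ref{thloc} on $[3T/4,T]$.
\end{proof}

\subsection{The proofs of Theorems \ref{thGL} and \ref{thR}}

\begin{lemma}\label{lemgauge}
Assume $(H_3)$, and let $\Phi$ be a barrier for $f$. Then $\Phi(0)<\infty$, and there is $\lambda\in\CC$ such that $|f(z)-\lambda z|\leq4\Phi(0)$ for all $z\in\CC$.
\end{lemma}

\begin{proof}[\bf Proof]
Let $\Phi\geq f_\alpha$. Since $f_\alpha$ is odd, $\Phi(z)+\Phi(-z)\geq0$. This sum is superharmonic on $\CC$ and finite a.e. By Liouville's theorem for superharmonic functions in the plane \cite[Section 2.3]{Ra}, it equals a finite constant $M$, and $M=2\Phi(0)$. Then $\Phi(z)=M-\Phi(-z)$ is also subharmonic, so $\Phi$ is harmonic. Moreover,
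\[
\Phi(z)-M=-\Phi(-z)\leq f_\alpha(z)\leq\Phi(z).
\]
Compare the Fourier coefficients of $e^{\ii\theta}$ on the circle $z=\rho e^{\ii\theta}$. For $f_\alpha$ the coefficient is $\overline\alpha f(\rho)/2$, by $(H_3)$. For the entire harmonic function $\Phi$ it is $\lambda'\rho$, with a constant $\lambda'$. Hence $|f(\rho)-2\alpha\lambda'\rho|\leq2M$ for all $\rho\geq0$. Put $\lambda=2\alpha\lambda'$ and use $(H_3)$ again.
\end{proof}

Let $(\lambda_j,\varphi_j)$ be the Dirichlet eigenvalues and real orthonormal eigenfunctions of $-\Delta$, with $\varphi_1>0$. For any control and any solution, $X_j(t)=\EE\int_Gy(t)\varphi_j\dx$ satisfies, for every $\lambda\in\KK$,
\begin{equation}\label{mean}
X_j'=(\lambda-c\lambda_j)X_j+\EE\int_G\big(f(y)-\lambda y\big)\varphi_j\dx .
\end{equation}
If $y(T)=0$, it follows that
\begin{equation}\label{nec}
\int_Gy_0\varphi_j\dx=-\int_0^Te^{(c\lambda_j-\lambda)t}\,\EE\int_G\big(f(y)-\lambda y\big)\varphi_j\dxt .
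\end{equation}

\begin{proof}[\bf Proof of Theorem \ref{thGL}]
If $f$ is not linear, then by Lemma \ref{lemgauge} no barrier vanishes at $0$, and Theorem \ref{thloc} applies. (If $T>1$, take $H=0$ after time $1$.) If $f(z)-\lambda z$ is unbounded for every $\lambda$, then $f$ has no barrier, and Theorem \ref{thglob} applies.

Conversely, suppose that $|f(z)-\lambda z|\leq M$ and that $y_0$ can be steered to zero. By \eqref{nec}, $|\int_Gy_0\varphi_j\dx|\leq C_jM$ for all $j$, with $C_j$ independent of $y_0$. This excludes large multiples of $\varphi_1$. If $M=0$, it forces $y_0=0$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thR}]
A concave barrier $\Phi\geq\alpha f$, with $\alpha=\pm1$, has a supporting line at $0$. Hence $\alpha(f(z)-\lambda z)\leq\Phi(0)$ for some $\lambda\in\RR$ and all $z$. The condition in (i) thus excludes barriers that vanish at $0$, and the condition in (ii) excludes all barriers. Sufficiency follows from Theorems \ref{thloc} and \ref{thglob}.

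Conversely, suppose that $\alpha(f(z)-\lambda z)\leq M$ for all $z$, where $M\geq0$. Here $c=a$ is real and $\varphi_1>0$. So \eqref{nec} gives $\alpha\int_Gy_0\varphi_1\dx\geq-CM$ whenever $y_0$ can be steered to zero. This excludes $y_0=-\alpha s\varphi_1$ for $s>CM$. If $M=0$, these data can be arbitrarily small in $L^\infty(G)$.
\end{proof}

\begin{corollary}\label{corphase}
For every $\sigma\in\RR$, Theorem \ref{thGL} remains true when the diffusion term of \eqref{sys} is $(\ii\sigma y+\chi_{G_0}H)\dB$.
\end{corollary}

\begin{proof}[\bf Proof]
Identity \eqref{mean} is unchanged, so necessity holds. For sufficiency, put $\widehat y=e^{-\ii\sigma B}y$, $\widehat H=e^{-\ii\sigma B}H$ and $\varsigma=-\ii\sigma$. By It\^o's formula and $(H_3)$, the system is equivalent to
\[
\dd\widehat y=\big[c\Delta\widehat y+f(\widehat y)+\tfrac12\sigma^2\widehat y\,\big]\dt+\chi_{G_0}\widehat H\,(\dd B(t)+\varsigma\dt).
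\]
Adding $\frac12\sigma^2z$ to $f$ does not alter the conditions of Theorem \ref{thGL}. It remains to see that our construction works with $\dd B+\varsigma\dt$ in place of $\dd B$.

In Lemma \ref{lemwave}, this changes $\widetilde A_k$ into $\widetilde A_k-\ii\varsigma\sqrt{2a}\,\xi_kA_k$, which still satisfies \eqref{Ak}. Thus that lemma, and with it \eqref{unit} and \eqref{decay}, hold uniformly over all complex $\varsigma$ with $|\varsigma|\leq|\sigma|$. In Step 2 of Lemma \ref{lempulse} we rescale the unit pulse built with the parameter $r\varsigma$, which is allowed because $r\leq1$. The rescaled pulse then has the parameter $\varsigma$. All later estimates use only the pathwise equations for $v$ and $w$, from which the whole control term cancels.
\end{proof}

\end{document}
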